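# Emergent Symmetry and Hidden Global Minima in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient flow for a two-layer ReLU network with $d$ inputs and $d$ neurons, fitted to an orthonormal target under Gaussian inputs. Minima of type I are called hidden because gradient methods miss them in experiments, unlike minima of type II, which include the global ones. We identify a dynamical mechanism that hides minima and show that in high dimension it applies to both types. Started at a random orthogonal matrix, the flow stays on a plateau until time $(3\pi+o(1))d/\log d$. Neurons then lock, one at a time, onto target neurons or their negatives, and neurons of equal sign synchronize. With probability tending to one, the trajectory consequently passes within $\exp(-d/\log^3 d)$ of a flow-invariant set that avoids any given family of either type. A single rounding error of this size can therefore keep the flow from every global minimum forever.

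## 1. Introduction

Knowing the local minima of a neural network does not tell us which of them training reaches. This is so even for the much studied student–teacher loss

$$\mathcal L(W)=\frac12\,\mathbb E_{\mathbf x\sim\mathcal N(0,I_d)}\Big(\sum_{k=1}^d[w_k\cdot \mathbf x]_+-\sum_{j=1}^d[x_j]_+\Big)^2,\tag{1}$$

where $w_1,\dots,w_d$ are the rows of $W\in M(d,d)$. Its global minima are the permutation matrices.

Safran and Shamir [14] certified spurious minima for $6\le d\le 20$, and observed that gradient descent fails more often as $d$ grows. Arjevani and Field [2, 3] found that such minima are highly symmetric and constructed infinite families of them. A family with isotropy $\Delta(S_{d-p}\times S_p)$, $p$ fixed, is of *type I* or *type II* according as the diagonal of its large block tends to $-1$ or $+1$. Huang, Loureiro and Sarao Mannelli [9] organize the minima seen in simulations by their number of anti-aligned neurons.

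Experiments find type II minima but not type I minima. Arjevani [1] named the latter *hidden* and asked what sets them apart. The Hessian spectra of the two types agree up to $O(d^{-1/2})$, and [1] separates them by the symmetry of loss-minimizing arcs. That criterion is local, whereas being hidden is a property of a basin of attraction. Here we follow the flow from the standard orthogonal initialization [15]. Specifically:

- We determine when neurons begin to specialize, with the sharp constant, and show that the largest initial weights are captured with their own signs (Theorem 1, A and B). Both signs occur, although only one is compatible with zero loss.
- We show that permutation symmetry arises along the flow from an asymmetric start, to exponential precision (Theorem 1C).
- We deduce that the basins of type I, type II and global minima have vanishing probability, once they are required to withstand one perturbation of size $\exp(-d/\log^3d)$ (Theorem 2).

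The perturbation in the last statement is chosen by us, not at random. Exponentially small adversarial errors are a familiar convention in lower bounds for gradient methods [16]. We do not prove the statement for the unperturbed flow, nor for Xavier initialization; see Section 4.

That the largest initial overlap is learned first is known in other regimes: a fixed number of spikes [5], activations of high information exponent [13], and tensor models with vanishing initialization [17]. The same picture is used in [18] to estimate specialization times at extensive width. Ordering the dynamics by Hermite degree appears in [11], and two ReLU neurons are treated in [10]. In (1), the quadratic Hermite term holds all $d$ neurons near the orthogonal group. The resulting force on a weight is typically as large as the signal, and in the worst case polynomially larger. Controlling this force through successive captures is our main task.

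## 2. Framework: trajectories and symmetry

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $|\cdot|_\infty$ for the largest absolute entry. Proofs are given after the references.

The group $S_d\times S_d$ permutes rows and columns and preserves $\mathcal L$. The *isotropy group* of $W$ is its stabilizer, and $\Delta H=\{(g,g):g\in H\}$. Where no row vanishes, $\nabla\mathcal L$ is locally Lipschitz, so solutions of $\dot W=-\nabla\mathcal L$ are unique and keep their isotropy. Zero rows require a convention.

**Definition 1.** A *trajectory* is a solution on $[0,\infty)$ of the Clarke inclusion $\dot W\in-\partial\mathcal L(W)$ along which the isotropy group never decreases.

**Definition 2.** Let $\mathcal N_p^\pm$ be the set of matrices which, after permuting rows and columns, have a $(d-p)\times(d-p)$ submatrix $Z$ with $|Z\mp I|_\infty<1/2$. Put $\mathcal N_p=\mathcal N_p^+\cup\mathcal N_p^-$.

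For large $d$, the open set $\mathcal N_p$ contains the orbit of any type I or type II family with parameter at most $p$. Indeed, at a critical point homogeneity bounds the $L^2$ norm of the student by that of the target. Hence $\sum|w_k|=O(d)$, and the common off-diagonal entry of the large block is $O(d^{-1/2})$.

Let $H_K=\Delta(S_K\times S_K)$, the factors permuting $\{1,\dots,K\}$ and $\{K+1,\dots,2K\}$. Define

$$\mathcal Z_K=\{W\text{ fixed by }H_K:\ W_{11}\ge W_{21},\ \ W_{K+1,K+1}\le W_{K+2,K+1}\}.$$

The next lemma rests on the classical flow-invariance of fixed point spaces [8].

**Lemma 1.** *A trajectory exists from every point. Trajectories starting in $\mathcal Z_K$ remain there. If $K\ge2p+3$, then $\mathcal Z_K\cap\mathcal N_p=\emptyset$.*

**Definition 3.** The *$\delta$-robust basin* of a set $\mathcal N$ consists of the initial points of trajectories $W(t)$ with the following property: for every $t$ and every $W'$ with $|W'-W(t)|\le\delta$, some trajectory from $W'$ meets $\mathcal N$.

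A trajectory that avoids zero rows and converges to a nondegenerate minimum in an open set $\mathcal N$ has this property for some $\delta>0$.

## 3. Main results: capture, synchronization and hidden minima

Let $W_0$ be Haar distributed on $O(d)$, and let $W(t)$ be a trajectory from $W_0$. Put $\rho=2-\frac1{\pi-2}$.

**Theorem 1.** *Fix $K\ge2$ and $\varepsilon\in(0,1)$. With probability tending to one as $d\to\infty$, there is a time $t^\sharp=(3\pi+o(1))\,d/\log d$ such that no row vanishes on $[0,t^\sharp]$ and the following hold.*

*A. For $t\le(1-\varepsilon)3\pi d/\log d$, we have $|W(t)|_\infty\le4\sqrt{\log d/(\varepsilon d)}$.*

*B. The $K$ largest and the $K$ most negative entries of $W_0$ lie in distinct rows and columns. Relabel them as the first $2K$ diagonal entries, the positive ones first. Then*

$$|w_a(t^\sharp)-\rho e_a|+|w_{K+a}(t^\sharp)+\rho e_{K+a}|\le \frac{\log d}{\sqrt d},\qquad a\le K.$$

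*C. The matrix $W(t^\sharp)$ is within $\exp(-d/\log^3d)$ of the fixed point space of $H_K$.*

Take $K=2p+3$, and let $W^\sharp$ be the average of $W(t^\sharp)$ over $H_K$. By B and C, this matrix lies in $\mathcal Z_K$. Lemma 1 then gives our main conclusion.

**Theorem 2.** *Fix $p\ge 0$ and let $\delta=\exp(-d/\log^3d)$. With probability tending to one, $W(t)$ passes within $\delta$ of a point from which no trajectory ever meets $\mathcal N_p$. Thus the $\delta$-robust basin of $\mathcal N_p$ has vanishing Haar measure. This applies in particular to hidden minima, to type II spurious minima and to global minima.*

To indicate how Theorem 1 is obtained, rescale time by $2\pi$. Near the orthogonal group, to leading order,

$$\dot W=\tfrac1{12}\big(W^{\circ3}-W(W^{\circ3})^\top W\big),$$

where $\circ3$ is the entrywise cube. The first term makes the largest entries blow up, whatever their sign. We bound the second by concentration of measure, which requires $W(t)$ to be a Lipschitz function of $W_0$. Each capture makes the Lipschitz constant polynomially large. We show that a constant $O(\log^{3/2}d)$ is restored, up to an additive error, by conditioning on the capture times rounded to integers. There are only polynomially many such conditions, so concentration survives.

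## 4. Concluding remarks and future work

The mechanism treats the two types alike. Type I minima are excluded by neurons that lock with a positive sign, and type II minima by neurons that lock with a negative sign. Signs enter the loss only through $|\sum w_k-\mathbf 1|^2$, and the other neurons compensate for a wrong sign by moving $O(1/d)$ each. This suggests that the observed preference for type II families belongs to moderate dimension, in line with the rising failure rate in [14].

Three questions remain open.

- The unperturbed trajectory could still converge to a global minimum. To do so it must amplify its deviation from $\mathcal Z_K$ by a factor of order $\exp(d/\log^3d)$, which we have not excluded.
- Xavier initialization has singular values of order $1/d$, and our Lipschitz estimates do not cover their growth.
- We follow an arbitrary fixed number of captures. We conjecture that asymptotically half of all neurons end anti-aligned.

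## 5. Proof of Lemma 1

Let $V$ be the fixed point space of the initial isotropy group. By averaging, $\partial\mathcal L(W)\cap V$ is nonempty for $W\in V$. This set-valued map is upper semicontinuous, with compact convex values and linear growth, so the inclusion has a global solution in $V$ [4]. Restart when the isotropy first grows. This happens finitely often.

If $W$ is fixed by $H_K$, then $w_1-w_2=(W_{11}-W_{21})(e_1-e_2)$. Should $W_{11}-W_{21}$ vanish, the transposition of rows 1 and 2 joins the isotropy group, and the difference stays zero. The second block is similar, so $\mathcal Z_K$ is invariant.

Suppose $W\in\mathcal Z_K\cap\mathcal N_p^+$. Three indices $a,b,c$ of the second block have both their rows and their columns in the submatrix. In some column $l$ of the submatrix, row $a$ has the only entry exceeding $1/2$. If $l\ne a$, one of $b,c$ differs from $l$, and by symmetry its row has the same entry in column $l$. So $l=a$ and $W_{aa}>W_{ba}$, contrary to the definition of $\mathcal Z_K$. For $\mathcal N_p^-$, use the first block. ∎

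## 6. Deterministic estimates

From now on $\dot W=-\nabla E$ with $E=2\pi\mathcal L$, and $d$ is large. Put

$$L=\log d,\qquad\mu=L^2/\sqrt d,\qquad\mathbf e=\mathbf 1/\sqrt d,\qquad\Pi=I-\mathbf e\mathbf e^\top.$$

Constants $C,c>0$ do not depend on $d$, and $\tilde O(a)$ means $O(L^Ca)$. Matrix errors are in Frobenius norm unless marked "op". Primes refer to a second matrix $W'$, and $\Delta=W-W'$.

### 6.1. The equations of motion

For unit vectors with inner product $t$, the ReLU kernel is $(\frac\pi2t+\kappa(t))/2\pi$, where $\kappa(t)=\sqrt{1-t^2}+t\arcsin t$ [6]. Define

$$h=\kappa-1-\tfrac{t^2}2=\tfrac{t^4}{24}+\cdots,\qquad g=\arcsin t-t,\qquad\chi=tg-h.$$

Put $\gamma=g(1)=\frac\pi2-1$ and $h_1=h(1)=\gamma-\frac12$. Then $\chi(1)=\frac12$ and $\rho=1+h_1/\gamma$.

Let $n_k=|w_k|$, $N=\operatorname{diag}(n_k)$ and $G=WW^\top$. Let $U=N^{-1}W$ have rows $u_k$, and put $t_{kl}=u_k\cdot u_l$ and $\varpi_k^2=\sum_{l\ne k}t_{kl}^2$. With $s=\sum n_k-d+h_1$ and $r=W^\top\mathbf 1-\mathbf 1$, expanding (1) gives

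$$E=\frac{s^2}2+\frac\pi4|r|^2+\frac\gamma2\sum_k(n_k-1)^2+\frac12\sum_{k\ne l}n_kn_l(\kappa(t_{kl})-1)-\sum_{k,l}n_kh(u_{kl})+\text{const}.\tag{2}$$

Hence $\dot W=v-\frac\pi2\mathbf 1r^\top$, where $v=-AW+F$ and

$$A_{kl}=\arcsin t_{kl}\ \ (k\ne l),\qquad n_kA_{kk}=s+\gamma(n_k-1)-\sum_{l\ne k}n_l\big(1-\sqrt{1-t_{kl}^2}\big),$$

$$F=\sum_{k,l}F^{kl},\qquad F^{kl}=\nabla[n_kh(u_{kl})]=e_k\big(g(u_{kl})e_l-\chi(u_{kl})u_k\big)^\top.$$

Equivalently $v=-\hat AW+g(U)$, with $g$ applied entrywise and $\hat A=A+\operatorname{diag}(\sum_l\chi(u_{kl})/n_k)$. The matrix $\tilde W=\Pi W+\mathbf e\mathbf e^\top$ has derivative $\Pi v$.

Call $W$ *regular* if

$$\tfrac12\le n_k\le2,\qquad|t_{kl}|\le\tfrac34\ \ (k\ne l),\qquad\|W\|\le3,\qquad|G-I|+\sum_k|g(u_k)|\le R.$$

Here $R$ is a large constant, allowed to depend on the number $q$ of captured neurons below. Regularity implies $\sum u_{kl}^4+|F^\top\mathbf 1|\le C$.

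On regular matrices $A^0=A-sN^{-1}$ is a $C$-Lipschitz function of $G$. Any partial sum of the $F^{kl}$ is a $C$-Lipschitz function of $W$. To see the latter, let $P_u=I-uu^\top$. The Hessian of $|w|h(u_l)$ is

$$|w|^{-1}P_u\big(g'(u_l)e_le_l^\top-\chi(u_l)I\big)P_u,\tag{3}$$

which extends continuously to $u=\pm e_l$ and has norm $O(u_l^2)$.

**Lemma 2.** *While the trajectory from an orthogonal matrix is regular,*

$$|s|\le C(e^{-dt/2}+1/d),\qquad r=e^{-\pi dt/2}r(0)+O(d^{-1/2}).$$

*Thus for $t\ge t_0:=10L/d$ we have $|s|+|W^\top\mathbf e-\mathbf e|+|W-\tilde W|\le C/d$. Moreover, for $t\ge t_0$,*

$$\frac{d}{dt}|\tilde w_k|=-\gamma(|\tilde w_k|-1)+\sum_lh(u_{kl})+O\Big(\varpi_k^2+\frac1d+\frac{|n_k-1|}{\sqrt d}\Big).\tag{4}$$

*Proof.* We have $u_k\cdot v_k=-s-\gamma(n_k-1)+\sum_lh(u_{kl})+O(\varpi_k^2)$. Therefore

$$\dot s=-(d+\gamma)s+O(\sqrt d|r|+1),\qquad\dot r=-\tfrac\pi2dr+O(\sqrt d(|s|+1)).$$

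It follows that $|(s,r)|\le3\sqrt d\,e^{-dt/2}+Cd^{-1/2}$. Substitute this in the first equation, and the result in the second.

For (4), the difference between $u_k\cdot v_k$ and $u_k\cdot(\Pi v)_k$ is $\mathbf 1^\top(Fw_k-AGe_k)/(dn_k)$, and $|AGe_k|\le C(\varpi_k+|n_k-1|+1/d)$. ∎

In the rest of this section, trajectories are regular and $t\ge t_0$.

### 6.2. Slow manifolds

Fix $q$ and signs $\epsilon_1,\dots,\epsilon_q$. Indices $a\le q$ are *captured* and the others are *free*. Put

$$\mathcal M_q=\{\operatorname{diag}(\epsilon_1\rho,\dots,\epsilon_q\rho,O):\ O\in O(d-q),\ O\mathbf 1=\mathbf 1\},\qquad\theta=\operatorname{dist}(W,\mathcal M_q).$$

Let $P$ project onto $\{\mathbf e,e_1,\dots,e_q\}^\perp$. Write $F^c=\sum_{a\le q}F^{aa}$ and $F^b=F-F^c$. Let $x$ be the largest absolute entry of $W$ other than the $W_{aa}$, $a\le q$.

For two matrices, set

$$\mathcal D=|G-G'|+\sum_{a\le q}|w_a-w_a'|,\qquad m_{kl}=\max(|W_{kl}|,|W_{kl}'|),\qquad\mathfrak m=\max_k\Big(\sum_lm_{kl}^6\Big)^{1/2},$$

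except that $m_{aa}=0$ for $a\le q$. In two-point estimates, $\theta$ and $x$ denote the larger of the two values. The constant $\theta_0>0$ below is taken sufficiently small.

**Lemma 3.** *If $W,W'$ are regular, $|s|,|s'|\le C/d$ and $\theta,x\le\theta_0$, then*

$$\begin{aligned}\langle v-v',\Delta\rangle\le{}&-c\mathcal D^2+C\theta|\Delta^\top\mathbf e||\Delta|+\big(\tfrac12+C\theta+Cx^2\big)\sum m_{kl}^2\Delta_{kl}^2\\&+C\big(\|PA\|+\|PA'\|+\theta^2+\mathfrak m+1/d\big)|\Delta|^2.\end{aligned}\tag{5}$$

*If $\Delta$ vanishes on the free block, then $\langle v-v',\Delta\rangle\le-c|\Delta|^2$.*

*Proof.* Write $v=v^0-sU+F^b$ with $v^0=-A^0W+F^c$. On $\mathcal M_q$ we have $v^0=0$ and $A^0=A_*:=(h_1/\rho)\sum_{a\le q}e_ae_a^\top$. We use the identity

$$\langle A^0W-A'^0W',\Delta\rangle=\tfrac12\langle A^0-A'^0,G-G'\rangle+\tfrac12\langle A^0+A'^0,\Delta\Delta^\top\rangle.$$

On $\mathcal M_q$, the derivative of $A^0$ in $G$ multiplies off-diagonal entries by $1/(n_kn_l)$ and diagonal entries by $\gamma/(2n_k^3)$. It changes by $O(\theta)$ on the segment $[G,G']$. So the first term is at least $c|G-G'|^2$. By (3), the derivative of $F^c$ is negative semidefinite on $\mathcal M_q$. Hence

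$$\langle v^0-v'^0,\Delta\rangle\le-c\mathcal D^2-\langle\bar A,\Delta\Delta^\top\rangle,\qquad\bar A=\tfrac12(A^0+A'^0)-A_*=O(\theta).\tag{6}$$

The last term is at most $\|P\bar AP\||\Delta|^2+C\theta(\mathcal D+|\Delta^\top\mathbf e|)|\Delta|$.

Next, $\langle sU-s'U',\Delta\rangle=(s-s')^2+O(|\Delta|^2/d)$.

For $F^b$, use $g'(u)=\frac12u^2+O(u^4)$ and $u_{kl}-u_{kl}'=\Delta_{kl}/n_k+O(m_{kl}|w_k-w_k'|)$. The first summand gives the sum in (5). The second summand and the $\chi$-terms give $C\mathfrak m|\Delta|^2$ by Cauchy–Schwarz. This proves (5).

Finally, the entries $(G-G')_{ka}$ determine the captured columns of $\Delta$ up to $O(\mathcal D+\theta|\Delta|)$. So $|\Delta|\le C\mathcal D$ when $\Delta$ vanishes on the free block, and the first term of (5) dominates. ∎

An interval starting at $t_1$ is *tame* if $\theta,x\le\theta_0$ outside a set of times of bounded measure. Constants may depend on that bound.

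**Lemma 4.** *(a) While $\theta\le\theta_0$,*

$$\theta(t)\le e^{-c(t-t_1)}\theta(t_1)+C\sup_{[t_1,t]}|F^b|+Cd^{-1/2}.$$

*(b) Let $J_a=I-2e_ae_a^\top$ for $a\le q$. On a tame interval, $|W\mathbf e-\mathbf e|$ and $|W-J_aWJ_a|$ remain $O(d^{-1/2})$ if they are so initially. In that case $|A\mathbf e|=O(d^{-1/2})$ as well.*

*Proof.* (a) For $W'\in\mathcal M_q$ we have

$$\theta\le C(\mathcal D+d^{-1/2}).\tag{7}$$

Indeed, the off-diagonal blocks of $W$ are $O(\mathcal D)$, and its free block is within $O(\mathcal D)$ of its polar factor. Since $W^\top\mathbf e=\mathbf e+O(1/d)$, a plane rotation through $O(\mathcal D+d^{-1/2})$ makes that factor fix $\mathbf 1$.

Let $W'\in\mathcal M_q$ be nearest to $\tilde W$. Then $\langle\Pi v,\tilde W-W'\rangle=\langle v,\Delta\rangle+O(|v|d^{-1/2})$, and $|v|\le C(\theta+|F^b|+d^{-1/2})$. By (6) and (7), the derivative of $\operatorname{dist}(\tilde W,\mathcal M_q)^2$ is at most $-c\theta^2+C|F^b|^2+C/d$.

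(b) Put $\nu=\Pi W\mathbf e$. Regularity gives $A\mathbf e=N^{-1}\nu+O(d^{-1/2})$ and $|g(U)\mathbf e|+|(\hat A-A)\mathbf e|\le Cd^{-1/2}$. Thus

$$\dot\nu=-\Pi(N^{-1}+\hat A)\nu+O(d^{-1/2}).$$

The matrix in parentheses is bounded, and is at least $I/3$ when $\theta\le\theta_0$.

Now let $W'=J_aWJ_a$, so that $v'=J_avJ_a$ and $|v-v'|\le C|\Delta|$. The matrix $\tilde\Delta=\tilde W-J_a\tilde WJ_a$ is supported on row and column $a$. Also $\mathbf e^\top\tilde\Delta e_a=O(d^{-1/2})$ and $|\mathbf e^\top ve_a|\le C(|\Delta|+d^{-1/2})$. Therefore

$$\tfrac12\tfrac d{dt}|\tilde\Delta|^2\le\langle v-v',\Delta\rangle+Cd^{-1/2}|\Delta|+C/d.$$

Apply the last part of Lemma 3, or the Lipschitz bound at exceptional times. ∎

We also need estimates in operator norm. For a fixed unit vector $\beta=P\beta$, put

$$y=W^\top\beta,\qquad\zeta=|(G-I)\beta|+\sum_{a\le q}|y_a|,$$

$$\mathfrak e=\frac1d+\max_{\beta_k\ne0}\big(|n_k-1|+\varpi_k^2\big),\qquad\mathfrak f=\mathfrak e+|F^{b\top}\beta|+|\Pi F^by|.$$

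Note that $|y\cdot\mathbf e|\le\zeta+C/d$, by Lemma 2.

**Lemma 5.** *We have $|A\beta|\le C(\zeta+\mathfrak e)$ and $\dot y=-W^\top A\beta+F^{b\top}\beta$. On a tame interval,*

$$\zeta(t)\le Ce^{-c(t-t_1)}\zeta(t_1)+C\int_{t_1}^te^{-c(t-t')}\mathfrak f(t')\,dt'+C/d.$$

*Proof.* Expand $\arcsin t=t+g(t)$ in $A$. By Cauchy–Schwarz, the cubic part of $A\beta$ has squared norm at most $C\sum_k\beta_k^2\sum_{l\ne k}t_{kl}^4$. Hence, for every unit vector $\beta$,

$$A\beta=N^{-1}(G-I)\beta+O(\mathfrak e).\tag{8}$$

The formula for $\dot y$ is immediate. For $\nu=\tilde Wy-\beta=(G-I)\beta+O(1/d)$, differentiation gives

$$\dot\nu=-(\Pi+G)N^{-1}\nu-\Pi A\nu+\Pi\sum_{a\le q}e_a\Big(g(u_{aa})y_a-\frac{\chi(u_{aa})\nu_a}{n_a}\Big)+O(\mathfrak f).\tag{9}$$

So $\nu$ and the $y_a$ satisfy a linear system with bounded coefficients and source $O(\mathfrak f)$. Up to coefficients of norm $O(\theta+d^{-1/2})$, this system is

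$$\dot\nu_{\rm free}=-(2I-\mathbf e\mathbf e^\top)\nu_{\rm free},\qquad\dot\nu_a=-\frac{1+\rho^2+\gamma}\rho\nu_a+\epsilon_a\gamma y_a,\qquad\dot y_a=-\epsilon_a\nu_a.$$

Each $2\times2$ block has negative trace and positive determinant. There is therefore a strict quadratic Lyapunov function with constants independent of $d$. Exceptional times cost a bounded factor. ∎

One Newton–Schulz orthogonalization step removes $A$ from the equations to first order.

**Lemma 6.** *Let $P_1,P_2$ be fixed orthogonal projections of equal rank, with $P_1\mathbf e=0$ and*

$$\eta:=\|(G-I)P_1\|+\|P_1W(I-P_2)\|\le\tfrac14.$$

*Put $X=P_1WP_2$, $Y=XX^\top-P_1$, $\tilde X=X-\frac12YX$ and $\Phi=P_1g(U)P_2$. Then $\|Y\|+\|(I-P_1)WP_2\|\le C\eta$, and*

$$\tfrac d{dt}\tilde X=\tfrac12(\Phi-X\Phi^\top X)+O_{\rm op}\big(\eta(\|P_1\hat A\|+\|\Phi\|)\big).$$

*Proof.* Clearly $\|Y\|\le\eta+\eta^2$, so $X$ has a bounded inverse between the two ranges. Also $(I-P_1)WP_2X^\top=(I-P_1)GP_1+O_{\rm op}(\eta)$. This gives the first claim. For the second, substitute $\dot X=-P_1\hat AX+\Phi-P_1\hat A(I-P_1)WP_2$ in

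$$2\tfrac d{dt}\tilde X=\dot X-X\dot X^\top X-\dot X(X^\top X-P_2)-Y\dot X.$$

As $\hat A$ is symmetric, the term $-P_1\hat AX$ contributes only $Y\hat AX$ to $\dot X-X\dot X^\top X$. ∎

### 6.3. Slow stages

Let $\hat W$ be $W$ with entries clipped to $[-\mu,\mu]$, and put

$$\Gamma=\Pi\hat W^{\circ3},\qquad\Xi=d^{3/2}\,W\Gamma^\top W,\qquad\tau=t/(6d).$$

Call $W$ *spread* if $x\le2d^{-1/5}$, at most one entry besides the captured $W_{aa}$ exceeds $\mu$ in absolute value, and

**(M)** each row and column of $\sqrt d\,\hat W$ has mean 100th power at most $M$.

Here $M$ is an absolute constant fixed in Section 9. Call $W$ *settled* if it is regular, $\theta\le Cd^{-1/2}$, $|n_k-1|\le C/d$ for free $k$, and $\zeta\le d^{-0.9}$ for all $\beta$.

For a nondecreasing function $\Lambda(t)\in[1,L^2]$ and free $k,l$, consider the hypotheses

$$\textbf{(H1)}\ \ \|\Gamma\|\le\Lambda L^{1/4}/d,\qquad\textbf{(H2)}\ \ |\Gamma w_k|+|\Gamma^\top We_l|\le C_1/d.$$

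**Lemma 7.** *Suppose $W$ is settled at $t_1$, and is spread and satisfies (H1) and (H2) on an interval starting there. Let $\bar x$ be the running maximum of $x$, and put*

$$\phi=\Lambda L^{1/4}/d+\bar x^3+d^{-0.9}e^{-c(t-t_1)}.$$

*On this interval $W$ is regular, $\theta\le Cd^{-1/2}$, $\zeta+\|PA\|\le C\phi$, and $|n_k-1|\le C(1/d+\bar x^4)$ for free $k$. For free $k,l$ there are functions $z_{kl}=\sqrt d\,(W_{kl}+O(\bar x^3+d^{-0.9}))$ with*

$$\frac{dz_{kl}}{d\tau}=\frac12(z_{kl}^3-\Xi_{kl})+O(1+d^{3/2}\bar x^5).\tag{10}$$

*For two such trajectories,*

$$\tfrac12\tfrac d{dt}|\Delta|^2\le-c\mathcal D^2+C\phi|\Delta|^2+\big(\tfrac12+d^{-1/3}\big)\sum m_{kl}^2\Delta_{kl}^2.\tag{11}$$

*Proof.* Spreadness gives $|F^b|\le Cd^{-1/2}$. Lemma 4(a) bounds $\theta$, which preserves regularity, and (4) bounds $n_k-1$. On free rows,

$$g(U)=\tfrac16W^{\circ3}+O(d^{-3/2}+\bar x^5).$$

Thus $\|\Pi F^b\|\le C(\|\Gamma\|+\bar x^3+1/d)$, and Lemma 5 bounds $\zeta$ and $\|PA\|$. Inequality (11) follows from (5), since the $r$-term contributes $-\frac\pi2d|\Delta^\top\mathbf e|^2$.

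Apply Lemma 6 with $P_1=P_2=P$, and set $z=\sqrt d\,\tilde X$. Here $\eta\le C\phi$, the error term is $O(\phi^2)$, and $X_{kl}=W_{kl}+O(1/d)$. By (M), $\Phi_{kl}=\frac16W_{kl}^3+O(d^{-3/2}+\bar x^5)$.

The one large entry contributes $O(\bar x^5)$ to each entry of $X\Phi^\top X$. Free rows and columns of $X$ are within $Cd^{-1/2}$ of those of $W$. So (H2) gives $(X\Gamma^\top X)_{kl}=d^{-3/2}(\Xi_{kl}+O(1))$. Finally, $\bar x^2d^{-0.9}\le\bar x^5+d^{-3/2}$ allows us to replace $W_{kl}^3$ by $\tilde X_{kl}^3$. ∎

For spread matrices of norm at most 3 satisfying (H2), we also have

$$|\Xi_{kl}-\Xi_{kl}'|\le C\sqrt d\,|\Delta|\qquad(k,l\text{ free}).\tag{12}$$

Indeed, (H2) controls the variation of the outer factors of $\Xi$. For the middle factor, put $\hat m=\max(|\hat W|,|\hat W'|)$ entrywise and use

$$|a^\top(\hat W^{\circ3}-\hat W'^{\circ3})b|\le3\Big(\sum_{i,j}a_i^2b_j^2\hat m_{ij}^4\Big)^{1/2}|\Delta|.\tag{13}$$

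Take $a=\Pi W'e_l$ and $b=w_k$. After setting aside the one possible large entry of each vector, Cauchy–Schwarz and (M) bound the sum by $Cd^{-2}$. Terms with one large entry give $Cx^2d^{-2}$, and the term with both gives $Cx^4\mu^4=o(d^{-2})$.

## 7. Concentration

On either component of $O(d)$, a function $f$ that is 1-Lipschitz for the Frobenius norm satisfies $\mathbb P(|f-\mathbb Ef|>u)\le2e^{-cdu^2}$ [12, Chapter 5].

We use the following consequence. Suppose $\mathcal C$ has measure at least $d^{-C_0}$ and $|f(V)-f(V')|\le\lambda|V-V'|+\alpha$ on $\mathcal C$. Then

$$\mathbb P\Big(\mathcal C\cap\big\{|f-\mathbb E[f\mid\mathcal C]|>2\alpha+\lambda\big(u+C\sqrt{C_0L/d}\big)\big\}\Big)\le2e^{-cdu^2}.\tag{14}$$

To prove it, apply concentration to McShane's extension $\inf_{V'\in\mathcal C}(f(V')+\lambda|V-V'|)$, which is within $\alpha$ of $f$ on $\mathcal C$. Its conditional and unconditional means differ by at most $C\lambda\sqrt{C_0L/d}$.

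**Lemma 8.** *Fix $t$ and $C_0$. Let $\mathcal C$ lie in one component of $O(d)$ and be invariant under even permutations of the free rows and of the free columns. Suppose that for initial points in $\mathcal C$ the matrix $W(t)$ is spread, $\|W(t)\|\le3$, and*

$$|\Delta(t)|\le\lambda\big(|\Delta(0)|+d^{-1/2}\big)+\alpha,\qquad1\le\lambda\le L^2,\quad\alpha\le Cd^{-1/5}.$$

*Then, outside a subset of $\mathcal C$ of measure $O(d^{-C_0})$, for all free $k,l$,*

$$\|\Gamma\|\le\frac{C\lambda L^{1/5}}d,\qquad|\Gamma w_k|+|\Gamma^\top We_l|\le\frac{C_1}{2d},\qquad|\Xi_{kl}|\le C(\lambda\sqrt L+\alpha\sqrt d).$$

*The constant $C_1$ depends only on $M$.*

*Proof.* We prove the bounds in order. After each step we remove the set where the bound fails, which is invariant. If what remains has measure below $d^{-C_0}$, we discard it.

Let $\bar Z=\mathbb E[\hat W^{\circ3}\mid\mathcal C]$. By equivariance of the flow, its free block is constant, with entries $O(d^{-3/2})$. By (M), its other rows and columns have norm $O(1/d)$. So $\|\Pi\bar Z\|\le C/d$.

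Split each unit vector into a *flat* part, with entries at most $L^5/\sqrt d$, and a *sparse* part, with at most $d/L^{10}$ nonzero entries. The two classes have $\frac1{20}$-nets of sizes $e^{Cd}$ and $e^{d/L^9}$. It suffices to bound $a^\top(\hat W^{\circ3}-\bar Z)b$ on these nets.

If $a$ is flat, Hölder's inequality and (M) give $\sum_ia_i^2\hat m_{ij}^4\le CL^{2/5}d^{-2}$. The Lipschitz factor in (13) is then $CL^{1/5}/d$, and we apply (14) with $u$ a large constant. Flat $b$ is symmetric. If both are sparse, the factor is at most $3\mu^2$, and we take $u=L^{-4}$. A union bound gives the first estimate.

Now $|\Gamma w_k|$ and $|\Gamma^\top We_l|$ are $\tilde O(1/d)$-Lipschitz in $W$, so by (14) they fluctuate by $o(1/d)$. Their squares sum over the indices to at most $9|\Gamma|^2\le C/d$. By exchangeability their conditional means are $O(1/d)$. This gives the second estimate.

Likewise $\sum\Xi_{kl}^2\le Cd^2$, so $\mathbb E[\Xi_{kl}\mid\mathcal C]=O(1)$. Apply (12) and (14) with $u=C\sqrt{L/d}$. ∎

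## 8. Fast episodes

### 8.1. A capture

**Lemma 9.** *In the setting of Lemma 7, let $i=q+1$. Suppose that at time $T$ both $|W_{ii}|$ and $\bar x$ are $(1+o(1))d^{-1/5}$, and that all other free entries are $O(L/\sqrt d)$. Put $\epsilon_i=\operatorname{sgn}W_{ii}$ and $D=\lceil8d^{2/5}\rceil$.*

*Then $W$ is regular on $[T,T+D]$, its entries with $k,l>i$ change by $\tilde O(d^{-3/5})$, and $W(T+D)$ is settled with respect to $\mathcal M_{q+1}$. There is a sign $\varsigma$ such that two such trajectories with the same $\epsilon_1,\dots,\epsilon_i,\varsigma$ satisfy*

$$|\Delta(T+D)|\le C\big(|\Delta(T)|+d^{-1/2}\big).$$

*Proof.* We work on the maximal interval on which the following assumptions hold, and improve them in Steps 2 and 3.

$(*)$ The matrix $W$ is regular, $|W-W(T)|\le L$, $\varpi_k\le\mu$ for $k>i$, and all entries other than $W_{aa}$, $a\le i$, are at most $\mu$ in absolute value.

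Put $F^\flat=F^b-F^{ii}$. Under $(*)$ this matrix changes by at most $C\mu^2L$, as does the corresponding part of $g(U)$. Hence $|F^\flat|\le Cd^{-1/2}$ and $\|\Pi F^\flat\|=\tilde O(1/d)$. For $\beta$ supported on indices above $i$, equation (4) gives $\mathfrak e\le Cd^{-4/5}e^{-c(t-T)}+\tilde O(1/d)$.

*Step 1: growth.* Let $x_0$ be a small constant. Until $|W_{ii}|$ reaches $x_0$, Lemma 4(a) gives $\theta\le C(\bar x^3+d^{-1/2})$. Lemma 6 with $P_1=P_2=P$ gives $\tilde X_{ii}=W_{ii}+O(\theta+1/d)$ and

$$\tfrac d{dt}\tilde X_{ii}=\tfrac1{12}W_{ii}^3+O(\bar x^5)+\tilde O(1/d).$$

So $|\tilde X_{ii}|$ grows at rate at least $|\tilde X_{ii}|^3/13$. The level $x_0$ is reached at a time $T_1\le T+7d^{2/5}$, and $\int_T^{T_1}x^3\,dt\le C$.

*Step 2: crossing.* Let $\delta_0$ be a small constant, chosen after $x_0$. The interval $[T,T_1+\delta_0^{-2}]$ is tame. By Lemma 4(b) and (4), captured rows stay within $O(d^{-1/2})$ of $\epsilon_a\rho e_a$. By $(*)$, the terms $n_kh(u_{kl})$ belonging to $F^\flat$ change in total by $O(Ld^{-1/2})$. Up to a constant and $o(1)$, the energy (2) therefore equals

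$$\mathcal E=\frac\gamma2\sum_{k>q}(n_k-1)^2+\frac12\sum_{k\ne l}n_kn_l(\kappa(t_{kl})-1)-n_ih(u_{ii}).$$

At $T_1$ we have $\mathcal E\le Cx_0^6-x_0^4/25$. So $\mathcal E\le-x_0^4/30$ afterwards, and $u_{ii}$ keeps its sign and stays bounded away from zero.

The inequality $\mathcal E\le0$ also gives $0.61\le n_i\le1.64$ and

$$\sum_{k\ne l}n_kn_lt_{kl}^2\le4h_1+2h_1^2/\gamma<0.55^2.$$

Thus $N^{-1/2}GN^{-1/2}$ has spectrum in $[0.06,2.2]$. It follows that $\|W^{-1}\|\le C$, and that regularity holds strictly.

Since $\mathcal E\ge-0.08$, there is a time $T_2\in[T_1,T_1+\delta_0^{-2}]$ with $|\nabla E|\le\delta_0$. As $v^\top\mathbf e=O(d^{-1/2})$, at this time

$$A=FW^{-1}+O(\delta_0)=A_*+e_if^\top W^{-1}+O(\delta_0),\qquad f=g(u_{ii})e_i-\chi(u_{ii})u_i.$$

The constants here are independent of $\delta_0$. Symmetry of $A$ forces $f^\top W^{-1}$ to be a multiple of $e_i^\top$ up to $O(\delta_0)$. So $A$ is diagonal and $f$ is parallel to $u_i$, both up to $O(\delta_0)$.

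The component of $f$ orthogonal to $u_i$ has length $|g(u_{ii})|\sqrt{1-u_{ii}^2}$. Hence $u_i=\epsilon_ie_i+O(\delta_0)$. The formula for $A$ now gives $n_i=\rho+O(\delta_0)$, and shows that $G$ is within $O(\delta_0)$ of its value on $\mathcal M_{q+1}$. By (7), $\operatorname{dist}(W,\mathcal M_{q+1})\le C\delta_0$.

From $T_2$ on we work with $\mathcal M_{q+1}$. By Lemma 4(a), $\theta$ stays below $\theta_0$ and is $O(d^{-1/2})$ after a further time $L^2$.

*Step 3: the remaining directions.* Let $P_+$ be the projection $P$ for $q+1$. Let $\hat c$ and $\hat w$ be the normalizations of $P_+W(T)e_i$ and $P_+w_i(T)$, and put

$$P_1=P_+-\hat c\hat c^\top,\qquad P_2=P_+-\hat w\hat w^\top.$$

For a unit vector $\beta=P_1\beta$, at time $T$ we have $y_i=0$ and $\zeta\le Cd^{-3/5}$. Also $y\cdot w_i=((G-I)\beta)_i$. Thus $\|P_1W(T)(I-P_2)\|\le Cd^{-3/5}$.

At later times, $F^{ii\top}\beta=0$ and $|F^{ii}y|\le C|W_{ii}|^3(|y_i|+\zeta)$. Write $\bar\zeta=\sup_\beta\zeta$ and $S(t)=\bar\zeta(t)+\int_T^t\bar\zeta$. Lemma 5 gives, on $[T,T_2]$,

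$$|y(t)-y(T)|\le CS(t)+\tilde O(d^{-3/5}),\qquad S(t)\le\tilde O(d^{-3/5})+C\int_T^t|W_{ii}|^3S.$$

Since $\int_T^{T_2}|W_{ii}|^3\le C$, Gronwall's inequality yields $S=\tilde O(d^{-3/5})$. After $T_2$, Lemma 5 with $q+1$ gives the same bound. Consequently

$$\|P_1(W-W(T))\|+\eta+\int_T^t\big(\|P_1\hat A\|+\|\Phi\|\big)=\tilde O(d^{-3/5}),\tag{15}$$

in the notation of Lemma 6. By that lemma,

$$W-W(T)=(I-P_1)(W-W(T))(I-P_2)+\tilde O_{\rm op}(d^{-3/5}).$$

The projections $I-P_1$ and $I-P_2$ have bounded rank, and they send $e_k$, $k>i$, to vectors of length $O(L/\sqrt d)$. So $|W-W(T)|\le C$, and $\varpi_k=O(L/\sqrt d)$ for $k>i$. Entries with both indices above $i$ change by $\tilde O(d^{-3/5})$, and those with one such index by $O(L/\sqrt d)$. The remaining off-diagonal entries are $O(d^{-1/2})$ by Lemma 4(b).

This closes $(*)$. Applying (4) and Lemma 5 over the last $L^2$ units of time shows that $W(T+D)$ is settled.

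*Step 4: the endpoint.* Integrate Lemma 6. By (15), its error term contributes $\sqrt d\,\tilde O(d^{-6/5})$ in Frobenius norm. The matrix $\Phi-X\Phi^\top X$ varies by $\tilde O(1/d)$, and $|Y|\le Cd^{-1/2}$ at both ends. Since $\theta(T+D)\le Cd^{-1/2}$, we obtain

$$W(T+D)=\sum_{a\le i}\epsilon_a\rho\,e_ae_a^\top+\mathbf e\mathbf e^\top+\varsigma\hat c\hat w^\top+\Big[X+\frac D2(\Phi-X\Phi^\top X)\Big]_{t=T}+O(d^{-1/2}),\tag{16}$$

where $\varsigma=\operatorname{sgn}\hat c^\top W(T+D)\hat w$. As functions of $W(T)$, the quantities $\hat c,\hat w,X$ are $C$-Lipschitz. The matrix $\Phi$ has size and Lipschitz constant $O(d^{-1/2})$. Since $D\le\sqrt d$, the last assertion follows. ∎

### 8.2. The initial episode

**Lemma 10.** *Let $W_0\in O(d)$ satisfy (M) and $\|\Gamma\|\le L/d$. Suppose all entries of $W_0$, $W_0\mathbf e$ and $W_0^\top\mathbf e$ are at most $3\sqrt{L/d}$ in absolute value, and that $\omega=\mathbf e^\top W_0\mathbf e$ satisfies $d^{-0.6}\le|\omega|\le\frac12$.*

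*Then $W$ is regular and $|W-W_0|_\infty=\tilde O(1/d)$ up to time $t_1=\lceil3L^2\rceil$, and $W(t_1)$ is settled with $q=0$. For two such initial points with the same sign of $\omega$,*

$$|\Delta(t_1)|\le C\big(|\Delta(0)|+d^{-1/2}\big).$$

*Proof.* Assume $(*)$ with $i=T=0$, so that $\|\Pi F\|=\tilde O(1/d)$. Let $\hat c,\hat w$ be the normalizations of $\Pi W_0\mathbf e$ and $\Pi W_0^\top\mathbf e$. Put $P_1=\Pi-\hat c\hat c^\top$ and $P_2=\Pi-\hat w\hat w^\top$. Then $P_1W_0=W_0P_2$.

By Lemma 2, for $t\le t_0$,

$$W=W_0+(1-e^{-\pi dt/2})\,\mathbf e(\mathbf e-W_0^\top\mathbf e)^\top+O_{\rm op}(L/d).$$

The error is also $O(d^{-1/2})$ in Frobenius norm, because $|v|\le C+\sqrt d|s|$. Hence $n_k-1=\tilde O(1/d)$ at $t_0$, and by (4) this persists. So (8) gives $A=G-I+\tilde O_{\rm op}(1/d)$.

For $\beta=P_1\beta$, equation (9) becomes $\dot\nu=-(I+\Pi)G\nu+\tilde O(1/d)$. Its homogeneous part does not increase $\nu^\top(I+\Pi)^{-1}\nu$. Therefore (15) holds from $t_0$ on, with $\tilde O(1/d)$ on the right, and

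$$W=P_1W_0+\mathbf e\mathbf e^\top+\hat c(\xi_1\mathbf e+\xi_2\hat w)^\top+\tilde O_{\rm op}(1/d),$$

where $\xi_1=\hat c^\top W\mathbf e$ and $\xi_2=\hat c^\top W\hat w$. Up to errors $\tilde O(1/d)$,

$$\dot\xi_1=-|\xi|^2\xi_1,\qquad\dot\xi_2=(1-|\xi|^2)\xi_2,\qquad\xi(t_0)=(\sqrt{1-\omega^2},-\omega).$$

Thus $|\xi|\le1+\tilde O(1/d)$. The two representations of $W$ then close $(*)$ and give the entrywise bound.

Moreover $|\xi_2|\ge|\omega|/2$ throughout. The ratio $\xi_1/\xi_2$ decays at rate $1-o(1)$, up to a source $o(1)$, and so is $o(1)$ from time $L$ on. Then $\xi$ approaches the hyperbolic sink $(0,-\operatorname{sgn}\omega)$, and is within $\tilde O(1/d)$ of it by time $L^2$. At that time $\theta=\tilde O(d^{-1/2})$.

Lemma 4(a), equation (4) and Lemma 5 show that $W(t_1)$ is settled. Step 4 above gives (16) with $\varsigma=-\operatorname{sgn}\omega$. Replacing $X(t_0),\Phi(t_0)$ there by $X(0),\Phi(0)$ costs $O(d^{-1/2})$, and the two-point bound follows. ∎

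## 9. Proof of Theorem 1

Fix a small $\varepsilon_0>0$. We prove the conclusions with probability $1-O(\varepsilon_0)$ for large $d$, which suffices.

### 9.1. The initial matrix

Put $z^0=\sqrt d\,W_0$. Define $\tau_*$ by $\mathbb P((z_{11}^0)^{-2}\le\tau_*)=d^{-2}$, and let

$$b_{kl}=L^2\big((z_{kl}^0)^{-2}-\tau_*\big).$$

A $2\times2$ submatrix $Z$ of $W_0$ has density proportional to $\det(I-Z^\top Z)^{(d-5)/2}$ [7]. Uniformly on $|Z|\le L/\sqrt d$, this is $1+o(1)$ times the density of independent $\mathcal N(0,1/d)$ entries. The complement has probability $O(e^{-cL^2})$. Consequently

$$\tau_*=\frac{1+o(1)}{4L},\qquad\mathbb P(b_{kl}\le B)=\frac{e^{8B}+o(1)}{d^2},\tag{17}$$

locally uniformly in $B$. These events, with or without a prescribed sign of $z^0_{kl}$, are asymptotically pairwise independent.

By first and second moments, there are $B_0,B_1$ such that, with probability $1-\varepsilon_0$, all $b_{kl}\ge-B_0$ and at least $K$ entries of each sign have $b_{kl}\le B_1$. Let $\mathcal G$ be the event that this holds and, in addition:

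- the hypotheses of Lemma 10 hold, with an absolute constant $M_0$ in (M);
- the set $\mathsf S=\{(k,l):(z_{kl}^0)^2\ge3L\}$ has at most $\sqrt d$ elements.

These additional conditions have probability $1-o(1)$. For $\|\Gamma\|$ use Lemma 8 at $t=0$. The rest follows from moment and tail bounds on the sphere. Set $M=4^{100}M_0$.

During slow stages, put

$$\psi_{kl}=L^2(\tau+z_{kl}^{-2}-\tau_*).$$

This is the rescaled blow-up time predicted by the cubic term of (10). We have

$$\frac{d\psi_{kl}}{d\tau}=L^2z_{kl}^{-3}\big(\Xi_{kl}+O(1+d^{3/2}\bar x^5)\big).\tag{18}$$

We use the following observation twice. Let $\mathfrak n_{kl}$ be the integral of the absolute non-cubic terms in (10), plus the absolute changes of $z_{kl}$ across fast episodes. Suppose $\tau\le\tau_*+O(L^{-2})$ and

$$\mathfrak n_{kl}\le C\log L,\qquad\text{with root mean square }O(1/L)\text{ along each free row and column}.\tag{19}$$

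Off $\mathsf S$ we have $(|z_{kl}^0|+\mathfrak n_{kl})^2\tau\le\frac34+o(1)$. Comparison with $dz/d\tau=z^3/2$ gives

$$|z_{kl}|\le3(|z_{kl}^0|+\mathfrak n_{kl})\le6\sqrt L.\tag{20}$$

By (19), the mean 100th power of $\mathfrak n$ is $o(1)$. Clipped entries in $\mathsf S$, or in captured rows and columns, also contribute $o(1)$. So (M) holds with $M/2$.

### 9.2. The plateau

Let $C_2\ge1$ be an absolute constant, chosen below. Put

$$\sigma=\tau_*-(B_0+C_2+1)L^{-2}-\tau,\qquad\Lambda=(L\sigma)^{-3/2}.$$

The *plateau* runs from $t_1$ until $\sigma=L^{-2}$. On it, (H) denotes (H1), (H2) and

$$\textbf{(H3)}\quad|\Xi_{kl}|\le C_2\Lambda\sqrt L=C_2L^{-1}\sigma^{-3/2}.$$

*Consequences of (H).* Assume provisionally (M) and $x^2\le1/(d\sigma)$, so that Lemma 7 applies. Fix $B$. While $\psi_{kl}\le B$, we have $z_{kl}^{-2}=\sigma+O_B(L^{-2})$. By (18), the total variation of $\min(\psi_{kl},B)$ is at most

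$$C_2L\int\Big(1+\frac{C_B}{L^2\sigma}\Big)^{3/2}d\sigma+o(1)=\frac{C_2}4+o(1).\tag{21}$$

So $\psi_{kl}\ge-B_0-C_2$, which says $z_{kl}^{-2}\ge\sigma+L^{-2}$. Also (H3) and (H2) give the two parts of (19). Both provisional assumptions are thus improved, and they hold as long as (H) does.

*The Lipschitz constant.* Consider two such trajectories, and let $Z$ be the restriction of $\Delta$ to $\mathsf S\cup\mathsf S'$. The identity

$$\Delta+W\Delta^\top W'=(G-G')W'-\Delta(W'^\top W'-I)$$

gives

$$2|Z|^2=\langle Z-W'Z^\top W,\Delta\rangle+O\big(|Z|(\mathcal D+\theta|\Delta|)\big).$$

Since $|\langle Z,W'Z^\top W\rangle|\le2\sqrt d\,x^2|Z|^2$, it follows that $|Z|\le(2^{-1/2}+d^{-1/3})|\Delta|+C\mathcal D$. Insert this and (20) in (11), absorbing the terms in $\mathcal D$:

$$\frac12\frac d{dt}|\Delta|^2\le\Big(\frac{1+Cd^{-1/3}}{4d\sigma}+\frac{CL}d+C\phi\Big)|\Delta|^2.$$

Here $\int\phi\,dt=O(L^{-1/4})$. With Lemma 10, for equal signs of $\omega$,

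$$|\Delta(t)|\le C\Lambda\big(|\Delta(0)|+d^{-1/2}\big).\tag{22}$$

The constant is absolute. In particular, it does not depend on $C_2$.

*Verification of (H).* Take a time grid of mesh $d^{-5}$. At a grid time $t$, consider the points of $\mathcal G$ for which (H) has held before $t$, with prescribed determinant and sign of $\omega$. By (22), Lemma 8 applies to this set with $\lambda=C\Lambda$, $\alpha=0$ and $C_0=10$.

For a large absolute $C_2$, the lemma gives (H) at $t$ with all bounds halved. The quantities in (H) vary at rate $O(d^2)$, so (H) persists to the next grid time. A union bound shows that (H) holds on the whole plateau, outside an event of probability $o(1)$. The bound $x^2\le1/(d\sigma)$ and Lemma 10 now prove assertion A.

### 9.3. Separation of the capture times

Let $\hat b_{kl}$ be the value of $\psi_{kl}$ at the end of the plateau, and put $B_2=B_1+C_2+3$. Call $(k,l)$ a *candidate* if $\hat b_{kl}\le B_2$. By (21), candidates have $b_{kl}\le B:=B_2+C_2$ and have kept their signs. By (17), with probability $1-\varepsilon_0$ they number at most a constant $N_0$ and lie in distinct rows and columns.

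We show that their values $\hat b$ are separated. If $b_{kl}\le B$, the computation in (21) gives

$$\hat b_{kl}=b_{kl}+\operatorname{sgn}(z_{kl}^0)\,L^2\int\sigma^{3/2}\Xi_{kl}\,d\tau+o(1).\tag{23}$$

Take two initial points at distance at most $d^{-1/2}$, with the same sign of $\omega$. By (12) and (22), their integral terms in (23) differ by $O(L^{-1/2})$.

Fix $(i,j)$ and $(k,l)$ with $i\ne k$ and $j\ne l$. Write row $i$ of $W_0$ as $ue_j+\sqrt{1-u^2}\,w$ with $w\perp e_j$. Apply to all rows the rotation of $\operatorname{span}(e_j,w)$ that takes this row to $w$, and call the result $W^\circ$. By Haar invariance, $u$ and $W^\circ$ are independent. On a fiber $\{W^\circ=\text{const}\}$ meeting $\mathcal G$, the entry $(k,l)$ changes by $\tilde O(d^{-3/2})$ over the range $|u|\le3\sqrt{L/d}$.

Call a point of $\mathcal G$ *bad* if (H) holds on the plateau, $b_{ij},b_{kl}\le B$, and $|\hat b_{ij}-\hat b_{kl}|\le\delta_1$. Two bad points on one fiber, with equal signs of $u$ and of $\omega$, are at distance $O((dL)^{-1/2})$. By (23), their values of $b_{ij}$ differ by at most $3\delta_1$. So (17) bounds the conditional probability of being bad by $C\delta_1d^{-2}$.

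On a fiber containing a bad point, $b_{kl}\le B+1$ with conditional probability $1-o(1)$. Such fibers therefore have total probability $O(d^{-2})$. Summing over the $d^4$ pairs gives $C\delta_1$. We choose $\delta_1<1$ so that this is at most $\varepsilon_0$.

Let $\mathcal G'\subset\mathcal G$ be the event that (H) holds on the plateau, and that there are at most $N_0$ candidates, in distinct rows and columns, with $\delta_1$-separated values $\hat b$. It is permutation invariant and has probability $1-O(\varepsilon_0)$.

### 9.4. Successive captures

The *window* runs from the end of the plateau until $L^2(\tau-\tau_*)=B_2-1$. Constants may now depend on $B_0,B_2,N_0,\delta_1$.

A slow stage ends at the first integer time $T$ at which a free entry has absolute value at least $d^{-1/5}$. We relabel that entry as $(q+1,q+1)$, apply Lemma 9, and begin the next slow stage at $T+D$. In the window, (H) denotes (H1) with $\Lambda=L^{3/2}\log L$, together with (H2) and

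$$|\Xi_{kl}|\le(L^2+\sqrt d\,\bar x)\log L\qquad(k,l\text{ free}),$$

all imposed only during slow stages.

*Consequences of (H).* Assume provisionally (M), and that $\min(\psi_{kl},B_2+1)$ has changed by at most $\delta_1/4$ in the window, for every free position.

The *leader* is the uncaptured candidate with least $\hat b$, if there is one. It has $|z|\ge cL$. Every other free position has $z^{-2}\ge\delta_1/(2L^2)$, by separation for candidates and by the length of the window otherwise. So Lemmas 7 and 9 apply, and only the leader can be captured. By (10), it satisfies

$$\frac d{d\tau}z^{-2}=-1+O\Big(\frac{L^2\log L}{|z|^3}+\frac{\log L}{z^2}+\frac{z^2}d\Big)=-1+o(1).\tag{24}$$

Over a stage, up to any given time, this yields

$$\int\sqrt d\,\bar x\,d\tau\le\frac CL,\qquad\int\bar x^2dt\le CL,\qquad\int\bar x^j\,dt\le C\bar x^{j-2}\quad(j=3,4,5).\tag{25}$$

Each capture changes the remaining $z_{kl}$ by $\tilde O(d^{-1/10})$ and lasts $O(d^{-3/5})$ in $\tau$. Together with (H) and (25), this proves (19). By (18), $\min(\psi_{kl},B_2+1)$ changes by $O(\log L/L)$. The provisional assumptions are again improved.

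*The Lipschitz constant.* The *label* of a trajectory records its determinant and sign of $\omega$ at time zero. For each capture so far, it also records the position, the sign, the starting time $T$ and $\varsigma$. There are $d^{O(1)}$ labels.

We claim that trajectories with the same label satisfy

$$|\Delta|\le CL^{3/2}\big(|\Delta(0)|+d^{-1/2}\big)\tag{26}$$

at the start of the window and of each later stage. The first case is (22). During a stage, (11) gives

$$\frac d{dt}|\Delta|^2\le C\Big(\frac{L^2}d+\phi\Big)|\Delta|^2+C\sum_{\text{leaders}}m_{kl}^2\Delta_{kl}^2,\tag{27}$$

and the coefficient of $|\Delta|^2$ has bounded integral. The last sum is $O(\bar x^4)$. So (25) and (26) give, throughout the stage,

$$|\Delta(t)|\le CL^{3/2}\big(|\Delta(0)|+d^{-1/2}\big)+C\bar x(t).\tag{28}$$

The two leaders need not be in the same position for this bound.

Now suppose that both stages end at the same integer $T$, with the same leader $(i,j)$ and the same sign. For both trajectories $z^{-2}=d^{-3/5}+O(1/d)$ at $T$. Integrating (24) backwards,

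$$z^{-2}=d^{-3/5}+\frac{T-t}{6d}+O\Big(\frac Ld+\frac{L^2\log L}{|z|^5}+\frac{\log L}{z^4}\Big).$$

Since $cL\le|z|\le2d^{3/10}$, it follows that $|z-z'|\le C\log L$. Hence $|\Delta_{ij}|\le Cd^{-1/2}\log L$. By (25), the last term of (27) has integral $O(L\log^2L/d)$. So (26) holds at $T$, and Lemma 9 carries it to $T+D$. The claim follows by induction over at most $N_0$ captures.

*Verification of (H).* At each grid time, take the points of $\mathcal G'$ that are in a slow stage and have satisfied (H) so far. Partition them by label and by $\lceil\log_2\bar x\rceil$. Each part is invariant under even permutations of free rows and of free columns.

By (28), Lemma 8 applies to each part, with $\lambda=CL^{3/2}$ and $\alpha$ comparable to $\bar x$. Choose $C_0$ large enough for a union bound over all parts and grid times. The factor $\log L$ in (H) absorbs the constants, so (H) holds with halved bounds at grid times. As before, it holds throughout the window outside an event of probability $o(1)$.

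### 9.5. Synchronization

During a slow stage, a free position satisfies $L^2(\tau-\tau_*)<\psi_{kl}$. Every entry with $b_{kl}\le B_1$ has $\hat b_{kl}\le B_2-3$. Each such entry has therefore been captured, with its initial sign, by the time $L^2(\tau-\tau_*)=B_2-2$. These entries include the $K$ largest of each sign.

The rest of the window lasts $6d/L^2$ and contains at most $N_0$ captures. So it contains a slow interval of length $cd/L^2$. At the end of this interval $\theta\le Cd^{-1/2}$, which is assertion B.

Relabel as in B, and let $W'$ be the image of $W$ under an element of $H_K$. It is also a trajectory. It lies near the same $\mathcal M_q$, because only captured indices of equal sign are permuted. The difference $\Delta$ vanishes on the free block, so Lemma 3 gives, on the slow interval,

$$\frac12\frac d{dt}|\Delta|^2=\langle v-v',\Delta\rangle-\frac\pi2|\Delta^\top\mathbf 1|^2\le-c|\Delta|^2.$$

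At its end, $|\Delta|\le C\exp(-cd/L^2)$. Averaging over $H_K$ proves assertion C.

This time is $6d(\tau_*+O(L^{-2}))=(\frac32+o(1))d/L$. Multiplying by $2\pi$ to return to the flow of $\mathcal L$ gives $t^\sharp=(3\pi+o(1))d/\log d$. ∎
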